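\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\SEP}{\mathrm{SEP}}
\newcommand{\PPT}{\mathrm{PPT}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\HW}{\mathrm{HW}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\score}{\mathrm{sc}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\begin{document}

\title{Every Entangled State Gives an Exponential Separation\\ in Simultaneous Quantum Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gavinsky, Kempe, Regev and de Wolf showed that in the simultaneous message passing model, shared EPR pairs can be exponentially stronger than shared randomness. We ask which states can take the place of the EPR pairs. For a fixed finite-dimensional bipartite state $\rho$, available in many copies, we give a complete answer for relational problems. The problem exhibiting the advantage depends on $\rho$.

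First, suppose the players using $\rho$ send classical messages. If some tensor power of $\rho$ violates a Bell inequality, then there is a relation on $O(n)$-bit inputs that they solve with $O(\log n)$ bits, while players without entanglement need $\Omega(n)$ qubits. Otherwise $\rho$ saves nothing. In particular, bound entanglement can be exponentially stronger than quantum communication.

Second, suppose they send quantum messages. Then \emph{every} entangled $\rho$ gives an exponential advantage: there is a relation on $O(n\log^2 n)$-bit inputs that costs $O(\log^2 n)$ qubits with $\rho$, and $\Omega(n^{1/3}/\log^2 n)$ qubits with shared randomness. If the partial transpose of $\rho$ is not positive, the lower bound can be made to hold against all shared states whose partial transpose is positive.
\end{abstract}

\section{Introduction}

\subsection{Which shared states are useful?}

Suppose Alice and Bob each receive an input and each send one message to a referee, who has no input and must solve a problem about the two inputs. This is the \emph{simultaneous message passing} (SMP) model. Gavinsky, Kempe, Regev and de Wolf~\cite{gkrw} found a relational problem that can be solved in this model with $O(\log n)$ classical bits if the players share $\log n$ EPR pairs, but needs $\Omega((n/\log n)^{1/3})$ qubits if they share only randomness. They contrasted this with the two familiar uses of entanglement, teleportation and the generation of common random bits, which save little.

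Now suppose that the source of entanglement is imperfect. For instance, it might emit copies of
$$
\rho_p=p\,\ketbra{\Phi}{\Phi}+(1-p)I/4,\qquad \ket{\Phi}=(\ket{00}+\ket{11})/\sqrt2 ,
$$
which is entangled exactly when $p>1/3$. In the protocol of~\cite{gkrw} the $\log n$ pairs encode one position in Bob's input, and a single bit flip makes the players work on different positions. The players cannot run a distillation protocol first, since neither of them ever receives a message. The source might even emit an entangled state with positive partial transpose (PPT), from which no EPR pairs can be distilled with any amount of classical communication~\cite{hhh98}. This leads to our question:
\begin{quote}
For which states $\rho$ is there an SMP problem on which copies of $\rho$ save exponentially over shared randomness?
\end{quote}
There are two obvious obstacles. A separable state can be prepared from shared randomness. And if no tensor power of $\rho$ violates a Bell inequality, then shared randomness can reproduce all \emph{classical} messages obtained from copies of $\rho$. We show that there are no other obstacles. For either kind of message, a state saves nothing on any problem, or it saves exponentially on some problem.

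\subsection{Exponential separations from arbitrary states}

Both of our separations are for relations. Every input is allowed, the upper bounds have polynomially small worst-case error, and the lower bounds hold for every constant error probability below~$1$. The exponents do not depend on $\rho$, although the hidden constants do.

\subsubsection{Any nonlocal state beats quantum communication}

Brukner et al.~\cite{bzpz} turned violations of correlation Bell inequalities into an increased success probability in communication problems, and Epping and Brukner~\cite{eb} obtained such an increase from a tripartite bound entangled state. Tavakoli, \.Zukowski and Brukner~\cite{tzb} asked whether every nonlocal correlation helps in some communication problem. They found one that does not help in a particular scenario with few inputs and outputs.

In Section~\ref{sec:bell} we show that every nonlocal correlation helps exponentially in the SMP model, if it can be used many times. Whenever a tensor power of $\rho$ is nonlocal, we construct a problem on $O(n)$-bit inputs that costs $O(\log n)$ classical bits with $\rho$, and $\Omega(n)$ qubits with shared randomness. This applies to $\rho_p$ for every $p>1/3$~\cite{cabv}, and by a recent preprint to all distillable states~\cite{distillable}. It also applies to the nonlocal PPT state of V\'ertesi and Brunner~\cite{vb}. So entanglement that cannot be distilled may still be worth exponentially more than quantum communication.

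The lower bound is linear in the input length, so for EPR pairs it improves the bound of~\cite{gkrw} as far as possible. Other strengthenings of~\cite{gkrw} go in different directions, and their protocols use perfect EPR pairs. Arunachalam and Girish~\cite{ag} separated the two SMP models with a partial function, and Anselm et al.~\cite{akln} obtained a one-way separation for a total function. Both have lower bounds of order $n^{1/3}$. Hasegawa, Le Gall and Modanese~\cite{hlm} have a linear lower bound for a task in which the players themselves produce the outputs, with no referee. For tasks of that kind, Kundu and Lalonde~\cite{kl} separated perfect from sufficiently noisy EPR pairs.

\subsubsection{With quantum messages, any entangled state beats shared randomness}

Every entangled state is known to be useful for something: for activating teleportation~\cite{masanes}, for discriminating channels~\cite{pw}, in games with trusted quantum questions~\cite{buscemi}, and for sending information over specially designed channels~\cite{bwy}. A communication problem offers no trusted quantum device of this sort. Its inputs and outputs are classical, and the only restriction is the length of the messages. The closest work in this setting is by Roch i Carceller and Tavakoli~\cite{ct} and Tavakoli et al.~\cite{tctv}, who consider two senders with quantum messages and a receiver with an input. They show that certain bound entangled states give an advantage, and that simulating many copies takes a diverging amount of extra communication. We know of no earlier exponential saving from bipartite bound entanglement.

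Our main result, in Section~\ref{sec:all}, is that every entangled state gives such a saving. From an entanglement witness for $\rho$ we build a problem that costs $O(\log^2 n)$ qubits with $\rho$, and $\Omega(n^{1/3}/\log^2 n)$ qubits with shared randomness. No Bell violation is needed. If $\rho$ is not PPT, the same construction gives a problem that is hard for players who share an arbitrary PPT state of any dimension. Thus for quantum SMP protocols the three resources
$$
\text{shared randomness},\qquad \text{PPT entanglement},\qquad \text{EPR pairs}
$$
form a hierarchy with an exponential gap at each step.

Both lower bounds rest on one tool, proved in Section~\ref{sec:tool}. It says roughly that a $q$-qubit message about a large random table can be analyzed as if it touched only about $q$ cells of the table, in superposition. This reduction is carried out by each player locally, so it creates no entanglement between them.

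\section{Preliminaries}

\subsection{Quantum states}

We refer to~\cite{nc} for background. All spaces are finite-dimensional. The operator norm is $\norm{\cdot}$ and the Frobenius norm is $\norm{\cdot}_2$. Logarithms and entropies are in base 2, and $H$ is the binary entropy function.

Let $\SEP$ consist of the sums of tensor products of two positive semidefinite operators. Let $\PPT$ consist of the positive semidefinite bipartite operators whose partial transpose is positive semidefinite. Throughout, $\F$ is one of these two classes. In every dimension $\F$ is a closed convex cone containing $I$. It is preserved by local completely positive maps, and by transposing either player's entire system.

We need entanglement witnesses~\cite{hhh96} in the following form.

\begin{lemma}\label{lem:witness}
Let $d$ be a power of 2, and let $\rho\notin\F$ be a state on $\mathbb C^d\otimes\mathbb C^d$. There is a $W\in\SEP$ with $\Tr[W\rho]>1$ and $\Tr[W\sigma]\le\Tr[\sigma]$ for all $\sigma\in\F$.
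\end{lemma}

\begin{proof}
There is a Hermitian $W_0$ with $\Tr[W_0\rho]>0$ and $\Tr[W_0\sigma]\le0$ on $\F$. Expand it in products $A\otimes B$ of Hermitian Pauli operators, and scale it so that the absolute values of the coefficients sum to~1. Then $W=I+W_0$ is a convex combination of the operators
$$
I\pm A\otimes B=\tfrac12(I+A)\otimes(I\pm B)+\tfrac12(I-A)\otimes(I\mp B)\in\SEP.\qedhere
$$
\end{proof}

\begin{lemma}\label{lem:mult}
Suppose $Y\in\SEP$ and $\Tr[Y\sigma]\le c\,\Tr[\sigma]$ for all $\sigma\in\F$. Then $\Tr[Y^{\otimes m}\sigma]\le c^m\,\Tr[\sigma]$ for all $\sigma\in\F$ on $m$ copies of the space.
\end{lemma}

\begin{proof}
Let $\sigma'$ be the partial trace of $(Y\otimes I)\sigma$ over the first copy. Since $Y\in\SEP$, this is a sum of images of $\sigma$ under local completely positive maps, so $\sigma'\in\F$. Also $\Tr[\sigma']\le c\,\Tr[\sigma]$. Now use induction on~$m$.
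\end{proof}

A correlation $p(a,b|u,v)$, with finitely many questions $u,v$ and answers $a,b$, is \emph{local} if it is a mixture of deterministic strategies $a=a(u)$, $b=b(v)$. A state is \emph{nonlocal} if local measurements on it can produce a correlation that is not local.

\subsection{Communication complexity}

A relational problem specifies the valid outputs for each pair of inputs. We write $R^{\parallel,pub}_\eps$ and $Q^{\parallel,pub}_\eps$ for the least number of bits, respectively qubits, sent in an SMP protocol with shared randomness and worst-case error $\eps$. In $R^{\parallel,\rho}_\eps$ and $Q^{\parallel,\rho}_\eps$ the players may also share any number of copies of $\rho$. In $Q^{\parallel,\F}_\eps$ they may also share any state in $\F$, so that $Q^{\parallel,\SEP}_\eps=Q^{\parallel,pub}_\eps$. Shared states do not depend on the inputs.

Our protocols use no shared randomness. Our lower bounds are for uniformly random inputs, so in proving them we fix the shared randomness to a value for which the average error is at most~$\eps$.

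\section{Short messages occupy few cells}\label{sec:tool}

\subsection{Why the table must be perturbed}

A \emph{table} $x$ has finitely many \emph{cells} $c$, each holding a value $x_c$ from a finite set $\Sigma_c$. As in Zhandry's recording technique~\cite{zhandry}, we represent a uniformly random table by a register $\mathsf X=\bigotimes_c\mathbb C^{\Sigma_c}$. Functions of the table are identified with diagonal operators on $\mathsf X$. A cell is \emph{blank} if it is in the uniform superposition $\ket\bot$, and \emph{occupied} if it is orthogonal to $\ket\bot$. Let $P_D$ project onto the states whose set of occupied cells is exactly $D$, and let $N=\sum_D|D|P_D$.

All cells start out blank, and preparing a message that depends on the table makes some of them occupied. One might hope that a $q$-qubit message occupies $O(q)$ cells. This is false: if Alice sends the parity of an $n$-bit table, then $n/2$ cells are occupied on average. However, the parity is destroyed by a little noise, whereas a statement about a few cells survives it.

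We therefore define the \emph{$\eta$-perturbed run} of a protocol. Each player resamples each cell of his or her table independently with probability $\eta$, and then follows the protocol on the resulting table. Whichever cells were resampled, the resulting table is uniform. Hence
\begin{equation}\label{eq:indep}
\text{the referee's output is independent of which cells were resampled.}
\end{equation}
A referee who is right about a few cells of the perturbed tables is thus likely to be right about the original tables too.

\subsection{The occupation theorem and its proof}

The next theorem is in the spirit of presampling for random oracles~\cite{unruh,cglq}. Its proof combines Nayak's random access code argument~\cite{nayak} with the use of purifications in quantum information cost arguments~\cite{jrs}.

\begin{theorem}\label{thm:occ}
Consider an SMP protocol with shared state $\tau$ and $q$-qubit messages. Alice's input is $(u,x)$ and Bob's is $(v,y)$, where $x,y$ are independent uniform tables. For every $\eta\in(0,1)$ there are channels $\Lambda_u$ and $\Lambda'_v$, from the two shares of $\tau$ to the table registers $\mathsf X$ and $\mathsf Y$, such that $\sigma_{uv}=(\Lambda_u\otimes\Lambda'_v)(\tau)$ has the following properties for all $u,v$.
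\begin{enumerate}
\item $\Tr[(N\otimes I)\sigma_{uv}]\le2q/\eta$ and $\Tr[(I\otimes N)\sigma_{uv}]\le2q/\eta$.
\item For each possible output $k$, let $\Pi_k$ be a $0/1$-valued function of the original tables $x,y$. Suppose $Z\succeq\Pi_k$ for all $k$. Then the $\eta$-perturbed run outputs a $k$ with $\Pi_k(x,y)=1$ with probability at most $\Tr[Z\sigma_{uv}]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $u$. We may restrict Alice's share $\mathsf A$ to the support of its state, so that this state has a purification $\ket\varphi_{\mathsf{AA}'}$ of full Schmidt rank. Let $\alpha_x$ be the state on $\mathsf{MA}'$ obtained by applying Alice's operation for $(u,x)$ to $\ket\varphi$, where $\mathsf M$ is her message. The marginal on $\mathsf A'$ does not depend on $x$. By subadditivity and the Araki--Lieb inequality, each $\alpha_x$ and their average have entropy within $q$ of $S(\mathsf A')$. So the mutual information with the uniform table $X$ satisfies $S(X:\mathsf{MA}')\le2q$.

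For a set $T$ of cells, let $\pi(T)$ be the probability that $T$ is the set of cells that are not resampled. Let $\alpha_{T,x}$ be the average of $\alpha_{x'}$ over the tables $x'$ that agree with $x$ on $T$. With $\ket\Omega=\sum_i\ket i\ket i$ on two copies of $\mathsf{MA}'$, define
$$
\ket{\psi_x}=\sum_T\sqrt{\pi(T)}\,\ket T\otimes\big(\sqrt{\alpha_{T,x}}\otimes I\big)\ket\Omega .
$$
This purifies $\sum_T\pi(T)\alpha_{T,x}$, the state on $\mathsf{MA}'$ in the perturbed run. It has the same marginal on $\mathsf A'$ as $\ket\varphi$. Therefore $\ket{\psi_x}=(V_x\otimes I)\ket\varphi$ for an isometry $V_x:\mathsf A\to\mathsf{ME}$, where $\mathsf E$ holds $T$ and the second copy. Because $\ket\varphi$ has full Schmidt rank, applying $V_x$ and discarding $\mathsf E$ is exactly Alice's perturbed operation. Let $V$ be the isometry proportional to $\sum_x\ket x_{\mathsf X}\otimes V_x$, and let $\Lambda_u$ apply $V$ and discard $\mathsf{ME}$. Define $V'$ and $\Lambda'_v$ for Bob in the same way.

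For part 2, apply $V\otimes V'$ to $\tau$ and perform the referee's measurement on the messages. Let $\sigma^{(k)}$ be the unnormalized state left on $\mathsf{XY}$ by outcome $k$, so that $\sum_k\sigma^{(k)}=\sigma_{uv}$. Measuring $\mathsf{XY}$ in the standard basis reproduces the distribution of $(x,y,k)$ in the perturbed run. The probability in question is therefore $\sum_k\Tr[\Pi_k\sigma^{(k)}]\le\Tr[Z\sigma_{uv}]$.

For part 1, we use that any two states satisfy
\begin{equation}\label{eq:hell}
\norm{\sqrt\alpha-\sqrt\beta}_2^2=2-2\,\Tr[\sqrt\alpha\sqrt\beta]\le-2\log\Tr[\sqrt\alpha\sqrt\beta]\le S(\alpha\|\beta).
\end{equation}
The last step is Jensen's inequality for the distribution $a_i|\langle\phi_i|\phi'_j\rangle|^2$ on pairs $(i,j)$, where $a_i,\ket{\phi_i}$ are the eigenvalues and eigenvectors of $\alpha$, and $\ket{\phi'_j}$ are the eigenvectors of $\beta$.

Cell $c$ is occupied with probability $\E_x\norm{\psi_x-\E_{x_c}\psi_x}^2$. This can only increase if we replace $\E_{x_c}\psi_x$ by another vector that does not depend on $x_c$. We use the vector defined like $\psi_x$, but with $\alpha_{T\setminus c,x}$ in place of $\alpha_{T,x}$. By~(\ref{eq:hell}),
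\begin{align*}
\Pr[c\text{ is occupied}]
&\le\sum_{T\ni c}\pi(T)\,\E_x\,S(\alpha_{T,x}\|\alpha_{T\setminus c,x})\\
&=\sum_{T\ni c}\pi(T)\,S(X_c:\mathsf{MA}'\mid X_{T\setminus c})
=\frac{1-\eta}{\eta}\sum_{T\not\ni c}\pi(T)\,S(X_c:\mathsf{MA}'\mid X_T).
\end{align*}
The cells are independent, so the chain rule and strong subadditivity give, for every $T$,
$$
\sum_{c\notin T}S(X_c:\mathsf{MA}'\mid X_T)\le S(X:\mathsf{MA}')\le2q.
$$
Summing over $c$ proves the bound for Alice. The bound for Bob is symmetric.
\end{proof}

As in the state identification bounds of~\cite{gkrw}, it remains to exhibit a dual solution, namely an operator $Z$. We will construct it from three pieces.

\begin{lemma}\label{lem:split}
Let $\Pi$ and $R\preceq P$ be projectors with $\norm{\Pi(P-R)}^2\le\beta$. Then
$$
\Pi\preceq3(I-P)+3\beta I+3R\Pi R .
$$
\end{lemma}

\begin{proof}
Write a vector $\xi$ as $(I-P)\xi+(P-R)\xi+R\xi$. Then $\norm{\Pi\xi}^2$ is at most three times the sum of the squared norms of the images of these three parts under $\Pi$.
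\end{proof}

\section{Every nonlocal state is exponentially stronger than quantum communication}\label{sec:bell}

\subsection{The problem}

Suppose some tensor power of $\rho$ produces a correlation $p$ that is not local. We may assume that all questions and answers lie in one finite set $\Sigma$. Separating $p$ from the local polytope gives a payoff function $\phi:\Sigma^4\to[0,1]$ and constants $\omega$ and $\gamma>0$ with the following property. On uniform questions, local correlations have expected payoff at most $\omega$, while $p$ has expected payoff $\omega+5\gamma$.

For $u,v,a,b\in\Sigma^m$ put $\phi_m(u,v,a,b)=\sum_t\phi(u_t,v_t,a_t,b_t)$. Let $\mu(u,v)$ be its expectation when $(a,b)$ is drawn from $m$ independent uses of $p$. Define
$$
\Win(u,v)=\{(a,b):\phi_m(u,v,a,b)\ge(\omega+3\gamma)m\}.
$$
We need a parallel repetition bound of the type proved by Rao~\cite{rao}. To cover real payoffs we include a proof at the end of this section.

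\begin{claim}\label{cl:rep}
There is a $c>0$ such that for all large $m$, on uniform $u,v\in\Sigma^m$, every local strategy answers in $\Win(u,v)$ with probability at most $e^{-cm}$.
\end{claim}

The referee sees both messages, so he can find a winning pair of answers unaided. To prevent this we require a label from Alice's table for her answer, and likewise for Bob. The bit attached to each of Alice's edges in~\cite{gkrw} plays a similar role. Our labels are chosen using a sampler~\cite{zuckerman}. For large $n$, set
$$
m=\lceil3(\ln n)/c\rceil,\qquad J=\lceil200(m\ln|\Sigma|+1)\rceil .
$$

\begin{claim}\label{cl:sampler}
There are $J$-element sets $\Gamma(a)\subseteq[n]$, for $a\in\Sigma^m$, such that every $D\subseteq[n]$ with $|D|\le n/20$ satisfies $|D\cap\Gamma(a)|\ge J/10$ for fewer than $n$ strings $a$.
\end{claim}

\begin{proof}
Choose the sets independently and uniformly. For fixed $D$ and $a$, Hoeffding's inequality bounds the probability of $|D\cap\Gamma(a)|\ge J/10$ by $e^{-J/200}$. So the claim fails with probability at most $2^n(|\Sigma|^me^{-J/200})^n\le(2/e)^n<1$.
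\end{proof}

Fix such sets. The \emph{labelled Bell problem} $\LB_n$ is the following.
\begin{quote}
{\bf Alice's input:} $u\in\Sigma^m$ and $x\in\{0,1\}^n$\\
{\bf Bob's input:} $v\in\Sigma^m$ and $y\in\{0,1\}^n$\\
{\bf Goal:} output $(a,b,x_{\Gamma(a)},y_{\Gamma(b)})$ with $\phi_m(u,v,a,b)\ge\mu(u,v)-\gamma m$
\end{quote}

\begin{theorem}\label{thm:bell}
Let $\rho$ be a bipartite state, and fix $\eps\in(0,1)$. If some tensor power of $\rho$ is nonlocal, then the associated problem $\LB_n$ satisfies
$$
R^{\parallel,\rho}_\eps(\LB_n)=O(\log n)\quad\text{and}\quad Q^{\parallel,pub}_\eps(\LB_n)=\Omega(n).
$$
Otherwise $R^{\parallel,\rho}_\eps=R^{\parallel,pub}_\eps$ for every problem.
\end{theorem}

The last sentence is immediate. In that case the distribution of the two messages, given the inputs, is a local correlation and can be sampled with shared randomness.

\subsection{Upper bound with classical messages and copies of $\rho$}

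The players use $O(m)$ copies of $\rho$ to run $p$ on each question pair $(u_t,v_t)$, obtaining $a$ and $b$. Alice sends $(a,x_{\Gamma(a)})$ and Bob sends $(b,y_{\Gamma(b)})$. This takes $O(m+J)=O(\log n)$ bits. By Hoeffding's inequality the error is at most $e^{-2\gamma^2m}$ on every input.

\subsection{Lower bound with quantum messages and no entanglement}

Take a protocol with a separable shared state, $q$-qubit messages, and error at most $\eps$ on uniform inputs. Consider its perturbed run with $\eta=1/20$. Call an output \emph{acceptable} if $(a,b)\in\Win(u,v)$ and the two announced labels are within Hamming distance $J/10$ of $x_{\Gamma(a)}$ and $y_{\Gamma(b)}$, respectively.

Except with probability $e^{-2\gamma^2m}$ we have $\mu(u,v)\ge(\omega+4\gamma)m$. By~(\ref{eq:indep}), more than $J/10$ cells of $\Gamma(a)$ were resampled with probability at most $e^{-J/200}$, and the same holds for $\Gamma(b)$. Hence the output is acceptable with probability at least $1-\eps-o(1)$. Let $\Pi_k$ be the indicator that $k$ is acceptable, for given $u,v$.

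On one table register, define
$$
P_0=\sum_{|D|\le n/20}P_D,\qquad L_a=\sum_{|D\cap\Gamma(a)|<J/10}P_D,\qquad R_a=P_0(I-L_a).
$$
Put $P=P_0\otimes P_0$. Claim~\ref{cl:sampler} says that $\sum_aR_a\preceq nI$.

Suppose the answers in $k$ lie in $\Win(u,v)$; otherwise $\Pi_k=0$. Then $\Pi_k=\Pi^A\otimes\Pi^B$. Both $\Pi^A$ and $L_a$ act only on the $J$ cells of $\Gamma(a)$. There, $\Pi^A$ projects onto at most $2^{H(1/10)J}$ standard basis vectors, and $L_a$ onto at most that many Hadamard basis vectors. Bounding the operator norm by the Frobenius norm on these cells, as in the uncertainty principle of~\cite{ds}, gives
$$
\norm{\Pi^AL_a}^2\le2^{(2H(1/10)-1)J}\le2^{-J/20}.
$$
The same bound holds for Bob. We have $P_0-R_a\preceq L_a$ and
$$
P-R_a\otimes R_b=(P_0-R_a)\otimes P_0+R_a\otimes(P_0-R_b),
$$
so $\norm{\Pi_k(P-R_a\otimes R_b)}^2\le4\cdot2^{-J/20}$. By Lemma~\ref{lem:split}, every $\Pi_k$ is dominated by
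$$
Z_{uv}=3(I-P)+12\cdot2^{-J/20}I+3\sum_{(a,b)\in\Win(u,v)}R_a\otimes R_b .
$$

Now apply Theorem~\ref{thm:occ}. Part 1 and Markov's inequality give $\Tr[(I-P)\sigma_{uv}]\le1600q/n$. To bound the last term of $Z_{uv}$, complete $\{R_a/n\}$ to a measurement by adding the remainder to one of its elements. The players can apply $\Lambda_u$ and $\Lambda'_v$ to their separable state and then perform this measurement. That is a local strategy, so Claim~\ref{cl:rep} gives
$$
\E_{u,v}\sum_{(a,b)\in\Win(u,v)}\Tr[(R_a\otimes R_b)\sigma_{uv}]\le n^2e^{-cm}\le1/n.
$$
By part 2 of Theorem~\ref{thm:occ}, $1-\eps\le4800q/n+o(1)$. Hence $q=\Omega(n)$.

\begin{proof}[Proof of Claim~\ref{cl:rep}]
We may assume the strategy is deterministic. Let $K=|\Sigma|^4$ and $h=\lfloor\gamma^2m/\ln(2K)\rfloor$. Draw $h$ coordinates $t\in[m]$ independently and uniformly, one at a time, and for each of them reveal $(u_t,v_t,a_t,b_t)$. At every stage, $(u,v)$ is uniform on a rectangle determined by what has been revealed. Call a rectangle \emph{large} if its density is at least $(2K)^{-h}$. For each sequence of coordinates there are at most $K^h$ final rectangles. So with probability at least $1-2^{-h}$ the final rectangle is large, and then so are all earlier ones.

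The uniform distribution on a large rectangle has relative entropy at most $\gamma^2m$ nats with respect to the uniform distribution on all inputs. By superadditivity and Pinsker's inequality, $(u_t,v_t)$ is within total variation distance $\gamma$ of uniform, on average over $t$. On a rectangle, $(u_t,a_t)$ is independent of $(v_t,b_t)$, so the answers in coordinate $t$ form a local correlation. Thus, given a large rectangle, the next revealed payoff has expectation at most $\omega+\gamma$.

Apply the Azuma--Hoeffding inequality, counting a payoff as 0 once the rectangle is no longer large. It follows that the revealed payoffs have average at least $\omega+2\gamma$ with probability at most $2^{-h}+e^{-2\gamma^2h}$. On the other hand, given any $(u,v)$ on which the answers lie in $\Win(u,v)$, this average is below $\omega+2\gamma$ with probability at most $e^{-2\gamma^2h}$. So the winning probability is at most $2^{-h}+2e^{-2\gamma^2h}$.
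\end{proof}

\section{With quantum messages, every entangled state is exponentially stronger than shared randomness}\label{sec:all}

\subsection{The problem}

Let $\rho\notin\F$. By padding, we may assume that $\rho$ acts on $\mathbb C^d\otimes\mathbb C^d$ with $d$ a power of 2. Take $W$ from Lemma~\ref{lem:witness}. For Hermitian $A,B$ of norm at most 1, define the \emph{score}
$$
\score(A,B)=\Tr[W(A\otimes B)]/d^2 .
$$
It lies in $[-1,1]$, because $W\succeq0$ and $\Tr[W]\le\Tr[I]=d^2$. Define $\kappa$ and $\gamma>0$ by
$$
\kappa=1/(4d^4),\qquad\kappa\,\Tr[W\rho]=\kappa+4\gamma .
$$
Since $\Tr[W\rho]\le d^2$, we have $\gamma\le1/4$. Let $n=2^\ell$ and $m=\lceil3(\ln n)/\gamma^2\rceil$.

Let $G$ be the Pauli group on $\mathbb C^d$, including the phases $\pm1,\pm i$. For uniform $g\in G$,
\begin{equation}\label{eq:pauli}
\E[g]=0,\qquad\E[g_{ij}\,g_{i'j'}]=0,\qquad\E[\overline{g_{ij}}\,g_{i'j'}]=\delta_{ii'}\delta_{jj'}/d .
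\end{equation}
We write $\Re(g)=(g+g^\dagger)/2$.

Each player's table has a \emph{row} $st$ for every unordered pair $\{s,t\}\subseteq\{0,1,\ldots,m\}$. Each row has one cell for every \emph{position} $r\in\mathbb F_2^\ell$. The \emph{data rows} $0t$ have entries $x_{0t}(r)\in G$. The other rows, called \emph{sign rows}, have entries $x_{st}(r)\in\{\pm1\}$.

For nonzero $z\in\mathbb F_2^\ell$, a \emph{$z$-edge} is a coset $\{r,r+z\}$. A tuple $e=(e_1,\ldots,e_m)$ of $z$-edges selects a $z$-edge in every row: we put $e_{0t}=e_t$, and $e_{st}=e_s+e_t$ for $s,t\ge1$. Writing $e_t=\{r_t,r_t+z\}$, define
$$
\chi_t=\prod_{s\in[m]\setminus\{t\}}\ \prod_{r\in e_{st}}x_{st}(r),\qquad
A_t=\chi_t\,\Re\big(x_{0t}(r_t)^\dagger\,x_{0t}(r_t+z)\big).
$$
The observable $A_t$ does not depend on which element of $e_t$ is called $r_t$. From Bob's table $y$ and a tuple $f$ of $z'$-edges, define $\chi'_t$ and $B_t$ in the same way. Finally, averaging over uniform tuples $e$ and $f$, let
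$$
\mu=\sum_{t=1}^m\mu_t,\qquad\mu_t=\E_{e,f}\big[\Tr[\rho(A_t\otimes B_t)]\cdot\score(A_t,B_t)\big].
$$
The \emph{hidden witness problem} $\HW_n$ is the following.
\begin{quote}
{\bf Alice's input:} a table $x$ and a nonzero $z'\in\mathbb F_2^\ell$\\
{\bf Bob's input:} a table $y$ and a nonzero $z\in\mathbb F_2^\ell$\\
{\bf Goal:} output $m$-tuples $e$ of $z$-edges, $f$ of $z'$-edges, and $o$ of signs, such that the numbers $\theta_t=o_t\,\score(A_t,B_t)$ satisfy $\sum_t\theta_t\ge\mu-\gamma m$
\end{quote}
Note that the shift used in each player's table is known only to the other player. The inputs have $O(n\log^2n)$ bits.

\begin{theorem}\label{thm:all}
Let $\F$ be $\SEP$ or $\PPT$, let $\rho\notin\F$ be a bipartite state, and fix $\eps\in(0,1)$. The associated problem $\HW_n$ satisfies
$$
Q^{\parallel,\rho}_\eps(\HW_n)=O(\log^2n)\quad\text{and}\quad Q^{\parallel,\F}_\eps(\HW_n)=\Omega(n^{1/3}/\log^2n).
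$$
In particular, copies of $\rho$ save exponentially over shared randomness on some relation if and only if $\rho$ is entangled.
\end{theorem}

Here is the intuition for the two kinds of rows. The data rows are a matrix-valued form of the Hidden Matching problem~\cite{bjk}; group-valued tables with a hidden shift also appear, for another purpose, in~\cite{akln}. They let the referee measure an observable that neither he nor the sender knows, and the score turns the outcome into an estimate of $\Tr[W\rho]$.

The data rows alone would not suffice. The players could send a few unentangled candidates for each $t$, and the referee could try entanglement swapping on them and keep a successful attempt, separately for each $t$. The sign rows tie the $m$ coordinates together, so that he must make one choice for all of them. We will show that he has only polynomially many choices, while each of them succeeds with probability exponentially small in~$m$.

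\subsection{Upper bound with quantum messages and copies of $\rho$}

The players share $m$ copies of $\rho$. Alice applies the following isometry to her halves:
$$
\ket\xi\ \mapsto\ \frac1{n^{m/2}}\sum_{r_1,\ldots,r_m}\ \prod_{1\le s<t\le m}x_{st}(r_s+r_t)\ \ket{r_1,\ldots,r_m}\otimes\Big(\bigotimes_tx_{0t}(r_t)\Big)\ket\xi .
$$
She sends the result together with $z'$. Bob does the same with $y$ and $z$. This takes $O(m\ell)=O(\log^2n)$ qubits.

The referee measures which $z$-edge contains each of Alice's $m$ positions, and obtains a uniform tuple $e$. Write $e_t=\{r_t,r_t+z\}$, and identify $\ket{r_t+b_tz}$ with a qubit $\ket{b_t}$. We have
$$
\prod_{s<t}x_{st}\big(r_s+r_t+(b_s+b_t)z\big)=\prod_{s<t}x_{st}(r_s+r_t)\cdot\prod_t\chi_t^{b_t}.
$$
So, up to a global sign, the $t$-th half has undergone the isometry
$$
\tfrac1{\sqrt2}\big(\ket0\otimes x_{0t}(r_t)+\chi_t\ket1\otimes x_{0t}(r_t+z)\big).
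$$
The referee measures the $t$-th qubit in the Hadamard basis, with outcome $a_t=\pm1$. On Alice's $t$-th half, this is the measurement with operators $(I+a_tA_t)/2$. He treats Bob's message in the same way, obtaining $f$ and signs $a'_t$. He outputs $e$, $f$ and $o_t=a_ta'_t$.

Given $e$ and $f$, the $o_t$ are independent with means $\Tr[\rho(A_t\otimes B_t)]$. The sign $\chi_t\chi'_t$ appears both in this mean and in the score, so the conditional distribution of $\theta_t$ depends only on $(e_t,f_t)$. Therefore the $\theta_t\in[-1,1]$ are independent with means $\mu_t$. By Hoeffding's inequality the error is at most $e^{-\gamma^2m/2}\le n^{-3/2}$ on every input.

\subsection{Lower bound with quantum messages and a state from $\F$}

Take a protocol with shared state $\tau\in\F$, $q$-qubit messages, and error at most $\eps$ on uniform inputs.

We first evaluate the threshold $\mu$. By~(\ref{eq:pauli}), Hermitian $A,A'$ satisfy
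$$
\E_g\big[\Tr[A\,\Re(g)]\cdot\Tr[A'\,\Re(g)]\big]=\Tr[AA']/(2d).
$$
Using this on both sides gives $\E[\mu_t]=\kappa\,\Tr[W\rho]=\kappa+4\gamma$ for random tables. Given $z$ and $z'$, the $\mu_t$ depend on disjoint data rows and are independent. So $\mu\ge(\kappa+3\gamma)m$ with probability $1-o(1)$.

Now set
$$
\delta=\frac{1-\eps}{10},\qquad\eta=\frac{\delta}{2m(m+1)},\qquad\Delta=(\delta n/2)^{1/3},
$$
and consider the $\eta$-perturbed run. An output $k=(e,f,o)$ determines $2m(m+1)$ cells on which the $\theta_t$ depend. By~(\ref{eq:indep}), one of these was resampled with probability at most $\delta$. Let $\Pi_k$ be the indicator that $\sum_t\theta_t\ge(\kappa+2\gamma)m$ for the original tables. Then
\begin{equation}\label{eq:succ}
\Pr[\Pi_k=1]\ge1-\eps-\delta-o(1).
\end{equation}
We apply Theorem~\ref{thm:occ} with $u=z'$ and $v=z$. The resulting states $\sigma=\sigma_{z'z}$ lie in $\F$.

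Call a set $D$ of Alice's cells \emph{good} if $|D|\le\Delta$ and no two or three distinct cells of $D$ have positions summing to $z$. Define good sets $D'$ for Bob using $z'$. Let $P$ be the sum of $P_D\otimes P_{D'}$ over good $D$ and $D'$. The marginal of $\sigma$ on $\mathsf X$ does not depend on $z$, and a set of size at most $\Delta$ fails to be good for at most $\Delta^3\le\delta(n-1)$ values of $z$. The same holds for Bob. By part 1 of Theorem~\ref{thm:occ},
\begin{equation}\label{eq:good}
\E_{z,z'}\Tr[(I-P)\sigma]\le\frac{4q}{\eta\Delta}+2\delta .
\end{equation}

Fix $z$ and $z'$. For a two-element set $S\subseteq[m]$, let $\partial S$ be the set of rows with exactly one index in $S$. Let $C_S(e)$ consist of the two cells with positions in $e_j$, from every row $j\in\partial S$. We say that $S$ is \emph{movable} for $(D,e)$ if both $D$ and the symmetric difference $D\triangle C_S(e)$ are good. In that case $D$ contains exactly one of the two cells of $C_S(e)$ in each row of $\partial S$.

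We say that $e$ is \emph{anchored} in $D$ if there are two disjoint movable pairs for $(D,e)$. Use the same definitions for Bob. Let $R_{ef}\preceq P$ be the sum of $P_D\otimes P_{D'}$ over all $D,D'$ such that $e$ is anchored in $D$ and $f$ is anchored in $D'$.

The proof rests on three claims, which we prove after using them. They say that few tuples are anchored, that the other tuples rarely succeed, and that a fixed pair of tuples is very unlikely to succeed on a state from $\F$.

\begin{claim}\label{cl:few}
At most $\Delta^4$ tuples are anchored in any set $D$.
\end{claim}

\begin{claim}\label{cl:unanchored}
For every $k=(e,f,o)$ we have $\norm{\Pi_k(P-R_{ef})}^2\le1/\ln n$.
\end{claim}

\begin{claim}\label{cl:wit}
For all $e,f$ there is a $Y_{ef}\succeq0$, commuting with every $P_D\otimes P_{D'}$, such that $P\,\Pi_{(e,f,o)}P\preceq PY_{ef}P$ for all $o$, and $\Tr[Y_{ef}\sigma']\le n^{-3}\,\Tr[\sigma']$ for all $\sigma'\in\F$.
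\end{claim}

By Lemma~\ref{lem:split} and the last two claims, every $\Pi_k$ is dominated by
$$
Z=3(I-P)+\frac3{\ln n}I+3\sum_{e,f}R_{ef}Y_{ef}R_{ef}.
$$
The operators $\sigma_{DD'}=(P_D\otimes P_{D'})\sigma(P_D\otimes P_{D'})$ lie in $\F$, and their traces sum to 1. So Claims~\ref{cl:few} and~\ref{cl:wit} give
\begin{equation}\label{eq:last}
\sum_{e,f}\Tr[R_{ef}Y_{ef}R_{ef}\,\sigma]
=\sum_{D,D'}\ \sum_{\substack{e\text{ anchored in }D\\ f\text{ anchored in }D'}}\Tr[Y_{ef}\sigma_{DD'}]
\le\Delta^8n^{-3}\le n^{-1/3}.
\end{equation}
Combining~(\ref{eq:succ}), (\ref{eq:good}) and~(\ref{eq:last}) with part 2 of Theorem~\ref{thm:occ}, we get
$$
1-\eps-\delta\le\frac{12q}{\eta\Delta}+6\delta+o(1).
$$
Since $1-\eps=10\delta$, this gives $q=\Omega(\eta\Delta)=\Omega(n^{1/3}/\log^2n)$, as Theorem~\ref{thm:all} asserts.

\begin{proof}[Proof of Claim~\ref{cl:few}]
Suppose $e$ is anchored in $D$ by the pairs $S$ and $S'$. For each of the four indices $t\in S\cup S'$, the set $D$ has a cell in row $0t$ with position in $e_t$. List these four cells, starting with the two for $S$. There are at most $\Delta^4$ possible lists, so it suffices to show that the list determines $e$.

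Let $\tilde e$ have the same list. Then $S$ and $S'$ are movable for both tuples, and $\tilde e_t=e_t$ for $t\in S\cup S'$. Take $t\in S$, $t'\in S'$, and any $s\in[m]\setminus(S\cup S')$. We have $st,tt'\in\partial S$ and $st'\in\partial S'$. So $D$ contains cells in the rows $st$, $st'$ and $tt'$, with respective positions
$$
r_1\in\tilde e_s+e_t,\qquad r_2\in\tilde e_s+e_{t'},\qquad r_3\in e_t+e_{t'} .
$$
Their sum lies in $\{0,z\}$. Since $D$ is good, the sum is $0$.

Suppose $\tilde e_s\ne e_s$. Then $r_1\notin e_{st}$, so the first cell is not in $C_S(e)$. Neither is the second, because $st'\notin\partial S$. The third cell is in $C_S(e)$. Hence $D\triangle C_S(e)$ contains cells in these three rows with positions $r_1$, $r_2$ and $r_3+z$. These sum to $z$, contradicting the goodness of $D\triangle C_S(e)$. So $\tilde e=e$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:unanchored}]
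Let $S=\{t,t'\}$. The entries of row $tt'$ cancel in $\chi_t\chi_{t'}$. Therefore $\theta_t\theta_{t'}$ depends only on Alice's cells in $C_S(e)$ and Bob's cells in $C_S(f)$. Averaging it over any one of these cells gives zero, because it is real-linear in the entry of that cell. In other words, its matrix elements vanish whenever such a cell is blank on both sides.

Suppose that $(P_{D_1}\otimes P_{D'_1})\,\theta_t\theta_{t'}\,(P_{D_2}\otimes P_{D'_2})\ne0$, with all four sets good. Then $D_1$ and $D_2$ agree outside $C_S(e)$, and together they cover $C_S(e)$. Being good, each of them contains at most one of the two cells of $C_S(e)$ in each row. So $D_2=D_1\triangle C_S(e)$, and $S$ is movable for both $(D_1,e)$ and $(D_2,e)$. The same holds for Bob.

Let $M_S$ be the sum of $P_D\otimes P_{D'}$ over those $D,D'$ for which $S$ is movable for both $(D,e)$ and $(D',f)$. We have shown that
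$$
P\,\theta_t\theta_{t'}P=M_S\,\theta_t\theta_{t'}M_S\preceq M_S .
$$
A family of pairs in $[m]$ with no two disjoint members is a star or a triangle, so it has at most $m$ members. Hence $\sum_SM_S\preceq mI$ on the range of $P-R_{ef}$. For a unit vector $\xi$ in that range,
$$
\bra\xi\Big(\sum_t\theta_t\Big)^2\ket\xi\le m+2\sum_S\bra\xi M_S\ket\xi\le3m .
$$
Finally, $\Pi_k\preceq(\sum_t\theta_t)^2/(2\gamma m)^2$. So $\norm{\Pi_k\xi}^2\le3/(4\gamma^2m)\le1/\ln n$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:wit}]
We start with two data cells, with entries $g,g'\in G$. For a $d\times d$ matrix $A$, consider the function $w_A(g,g')=\Tr[A\,\Re(g^\dagger g')]$. It is symmetric in $g$ and $g'$, and it has mean zero in each of them. Define
$$
K_A=\frac1{|G|}\sum_{g,g'}w_A(g,g')\ketbra g{g'},\qquad
\ket{v_{ij}}=\sqrt{\frac d{|G|}}\sum_g\overline{g_{ij}}\,\ket g .
$$
By~(\ref{eq:pauli}), the vectors $v_{ij}$ and their complex conjugates $\bar v_{ij}$ are $2d^2$ orthonormal vectors orthogonal to $\ket\bot$. Expanding the trace gives
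\begin{equation}\label{eq:kernel}
2d\,K_A=\sum_{i,j,j'}A_{jj'}\big(\ketbra{v_{ij'}}{v_{ij}}+\ketbra{\bar v_{ij}}{\bar v_{ij'}}\big).
\end{equation}

Let $L$ project onto the states in which at most one of the two cells is occupied. Matrix elements of $w_A$ vanish if some cell is blank on both sides. The remaining matrix elements within the range of $L$ are
$$
\bra{\xi,\bot}w_A\ket{\bot,\xi'}=\bra{\bot,\xi}w_A\ket{\xi',\bot}=\bra\xi K_A\ket{\xi'}.
$$
Therefore, if $U$ swaps the two cells,
$$
Lw_AL=\frac1{2d}\,U\,\Psi(A),\qquad\text{where}\quad
\Psi(A)=2d\,\big(K_A\otimes\ketbra\bot\bot+\ketbra\bot\bot\otimes K_A\big).
$$
The operator $\Psi(A)$ commutes with $U$ and preserves which cells are occupied. By~(\ref{eq:kernel}) it is block diagonal in a basis independent of $A$, and each block is $A$, $A^T$ or zero.

Let $\widehat W=(\Psi\otimes\Psi)(W)$, acting on two cells of Alice and two cells of Bob. Since $\Psi$ preserves positivity and $W\in\SEP$, we have $\widehat W\in\SEP$. For $\sigma'\in\F$, the number $\Tr[\widehat W\sigma']$ is a sum of terms $\Tr[W\sigma'']$. Here $\sigma''$ runs over distinct diagonal blocks of $\sigma'$, each cut out by local projections and possibly transposed on one or both sides. Each $\sigma''$ lies in $\F$, so
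\begin{equation}\label{eq:what}
\Tr[\widehat W\sigma']\le\Tr[\sigma'].
\end{equation}

Now let $L_t$, $U_t$ and $\widehat W_t$ be the operators $L\otimes L$, $U\otimes U$ and $\widehat W$, acting on the four cells that $e_t$ and $f_t$ select in the two rows $0t$. Let $\zeta_t=o_t\chi_t\chi'_t$, which is a $\pm1$-valued function of the sign rows alone. By linearity in $W$,
$$
L_t\theta_tL_t=\frac1{d^2}\cdot\frac1{(2d)^2}\,\zeta_tU_t\widehat W_t=\kappa\,\zeta_tU_t\widehat W_t .
$$
Different values of $t$ involve disjoint data cells. So all the Hermitian operators $L_t,U_t,\widehat W_t,\zeta_t$ commute, and $U_t$ and $\zeta_t$ have eigenvalues $\pm1$. With $L_*=\prod_tL_t$, it follows that
\begin{equation}\label{eq:prod}
L_*\prod_t(I+\gamma\theta_t)\,L_*=\prod_t\big(L_t+\gamma\kappa\,\zeta_tU_t\widehat W_t\big)\preceq\prod_t\big(I+\gamma\kappa\widehat W_t\big).
\end{equation}

The function $\prod_t(1+\gamma\theta_t)$ is positive. Since $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, it is at least $e^{(\gamma\kappa+\gamma^2)m}$ wherever $\Pi_{(e,f,o)}=1$. Define
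$$
Y_{ef}=e^{-(\gamma\kappa+\gamma^2)m}\prod_t\big(I+\gamma\kappa\widehat W_t\big).
$$
This operator does not depend on $o$, and it commutes with every $P_D\otimes P_{D'}$. A good set never contains both cells of an edge, so $P\preceq L_*$. Hence~(\ref{eq:prod}) gives $P\,\Pi_{(e,f,o)}P\preceq PY_{ef}P$. Finally, (\ref{eq:what}) and Lemma~\ref{lem:mult} give, for $\sigma'\in\F$,
$$
\Tr[Y_{ef}\sigma']\le e^{-(\gamma\kappa+\gamma^2)m}(1+\gamma\kappa)^m\,\Tr[\sigma']\le e^{-\gamma^2m}\,\Tr[\sigma']\le n^{-3}\,\Tr[\sigma'].\qedhere
$$
\end{proof}

\paragraph{Remark:} The number of copies of $\rho$ in our protocol is optimal up to a constant factor. Suppose that besides $\tau\in\F$, the players share an arbitrary state on at most $\frac1{10}\log n$ qubits each. That state is dominated by $n^{1/5}$ times the maximally mixed state. Membership in $\F$ was used only for~(\ref{eq:last}), whose right-hand side becomes $n^{1/5-1/3}=o(1)$. So the lower bound still holds.

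\section{Conclusion and future work}

We determined which fixed bipartite states, shared in many copies, give an exponential advantage over shared randomness for some relation in the SMP model. With classical messages they are the states that have a nonlocal tensor power. With quantum messages they are all entangled states. In each case the remaining states give no advantage at all.

Several questions remain. First, our problems are relations, and our proofs use the fact that the output refers to only a few cells of the inputs. We do not know whether every entangled state gives an exponential advantage for a partial Boolean function. Second, we do not know whether the separation of Theorem~\ref{thm:all} can be improved to $O(\log n)$ versus $\Omega(n)$ for every entangled state, matching Theorem~\ref{thm:bell}. Third, we compared $\rho$ only with the classes $\SEP$ and $\PPT$. It would be interesting to compare two fixed states, for instance to decide whether $\rho_p$ is exponentially stronger than $\rho_{p'}$ whenever $1/3<p'<p$.

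\end{document}
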